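\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{method}{Method}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\LCP}{\operatorname{LCP}}
\newcommand{\re}{\operatorname{Re}}

\title{Exact Convergence Domains and Optimal Parameters of the Relaxed
Shifted Modulus-Based Iteration Method for Linear Complementarity Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
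The convergence conditions of Sengar, Kumar, and Deepmala for the relaxed
shifted matrix-splitting modulus-based iteration are improved. A
spectral-radius criterion is proved for $P$-matrices that strictly contains
their general theorem. For AOR-type splittings, the set of parameters giving
convergence on all $H_+$-matrices with Jacobi comparison radius below $\mu$ is
determined exactly. For the classical MAOR method this set is the
parallelogram $0<\alpha\le1/\mu$, $\alpha-1/\mu\le\beta\le1/\mu$. The exact
domain is also found for consistently ordered matrices, which yields the
widest possible intervals for the two shift parameters. Outside these domains,
periodic orbits are constructed for $M$-matrices. Finally, the worst-case
convergence factor for consistently ordered matrices is computed throughout
the convergence domain, and its unique minimizer is identified.
\end{abstract}

\noindent\textbf{Keywords:} Linear complementarity problems, Modulus-based
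method, Shifted splitting, Exact convergence domain, Optimal parameters.

\smallskip
\noindent\textbf{MSC Classification:} 90C33, 65F10, 65F50.

\section{Introduction}\label{sec1}

For $A\in\R^{n\times n}$ and $q\in\R^n$, the linear complementarity problem
$\LCP(q,A)$ asks for $z\in\R^n$ with
\begin{equation}
 z\ge0,\qquad w=Az+q\ge0,\qquad z^Tw=0. \label{eq:lcp}
\end{equation}
Quadratic programs, equilibrium models, and discretized obstacle problems all
lead to \eqref{eq:lcp}; see \cite{CPS}.

Modulus methods, which originate with van Bokhoven \cite{vB}, turn
\eqref{eq:lcp} into an equation in a vector $x$ and its modulus $|x|$. Bai
\cite{Bai} combined this equation with matrix splittings and obtained, among
other schemes, the modulus-based accelerated overrelaxation (MAOR) method with
parameters $(\alpha,\beta)$. Hadjidimos, Lapidakis, and Tzoumas \cite{HLT},
Zhang and Ren \cite{ZR}, and Li \cite{Li} weakened the convergence conditions
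for $H_+$-matrices. A recent survey is \cite{Review}.

The admissible range of the parameters has received particular attention. Let
$\mu(A)$ be the spectral radius of the modulus of the Jacobi matrix of $A$.
Bai and Zhang \cite{BZ} proved convergence for $0<\beta\le\alpha<1/\mu(A)$.
Cvetkovi\'c and Kosti\'c \cite{CK} removed the restriction $\beta\le\alpha$,
and Cvetkovi\'c, Hadjidimos, and Kosti\'c \cite{CHK} studied the widest
intervals and the best parameters. The entrywise estimate underlying these
works gives the condition
\begin{equation}
 \mu(A)\max\{\alpha,\beta,\alpha-\beta\}<\min\{1,\alpha\}. \label{eq:old}
\end{equation}
Recently, Sengar, Kumar, and Deepmala \cite{SKD} added two shift matrices to
the splitting. They proved a spectral-radius criterion for $P$-matrices,
specialized it to AOR-type splittings, and derived intervals for the shift
parameters $(\phi_1,\phi_2)$ on a class containing the consistently ordered
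matrices. They left the analytical choice of the parameters open.

These conditions are only sufficient. They come from bounding the modulus of
the error in one step, which assumes that every term takes its least favorable
sign at the same time. In fact, some terms are largest for slowly varying
errors and others for alternating errors. In this paper we estimate the whole
error sequence at once and keep these two effects apart.

Our results are the following.
\begin{enumerate}
\item A convergence criterion for $P$-matrices and arbitrary splittings is
 proved (Theorem~\ref{thm:general}). It strictly contains Theorems~4.1
 and~4.4 of \cite{SKD}.
\item The AOR-type condition of \cite[Theorem~4.2]{SKD} is weakened
 (Theorem~\ref{thm:aor}), and the resulting domains are shown to be exact for
 $H_+$-matrices and for consistently ordered matrices
 (Theorem~\ref{thm:exact}). In particular, the right-hand side of
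 \eqref{eq:old} can be replaced by $1$, and by nothing larger.
\item The intervals of \cite[Theorem~4.3]{SKD} are replaced by the widest
 possible ones (Corollary~\ref{cor:intervals}).
\item The exact worst-case convergence factor and the minimax parameters are
 found for the matrix class of that theorem (Theorem~\ref{thm:rate}).
\end{enumerate}

The sufficiency proofs borrow two ideas from control theory: the small-gain
argument for interconnected systems \cite{Vid}, and the multiplier
inequalities of Zames and Falb \cite{ZF} and Willems and Brockett \cite{WB}.
Such inequalities were applied to optimization algorithms in \cite{LRP}. Exact
domains over a class of $H$-matrices were obtained for the linear SSOR method
by Neumaier and Varga \cite{NV}.

Section~\ref{sec2} fixes notation, and Section~\ref{sec3} recalls the method.
Section~\ref{sec4} contains the convergence and divergence results,
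Section~\ref{sec5} treats the choice of parameters, and Section~\ref{sec6}
concludes.

\section{Preliminaries}\label{sec2}

Inequalities and absolute values of matrices and vectors are entrywise,
$\rho(\cdot)$ is the spectral radius, and $\mathbf 1$ is the vector of ones.
We write $A=D-L-U$ with $D$ diagonal, $L$ strictly lower triangular, and $U$
strictly upper triangular. If $D$ has positive diagonal, we put
\[
 \cL=D^{-1}L,\qquad \cU=D^{-1}U,\qquad \mu(A)=\rho(|\cL|+|\cU|).
\]

\begin{definition}
The matrix $A$ is an \emph{$H_+$-matrix} if it has positive diagonal and
$\mu(A)<1$, and a (nonsingular) \emph{$M$-matrix} if in addition $L,U\ge0$. A
\emph{$P$-matrix} is a matrix with positive principal minors.
\end{definition}

Every $H_+$-matrix is a $P$-matrix, and for a $P$-matrix the problem
\eqref{eq:lcp} has exactly one solution $z^*$. Also, $0\le X\le Y$ implies
$\rho(X)\le\rho(Y)$. See \cite{BP,CPS} for these facts.

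\begin{definition}
The matrix $A$ is \emph{consistently ordered} if there is a map
$\ell:\{1,\dots,n\}\to\mathbb Z$ with $\ell(i)-\ell(j)=1$ whenever
$L_{ij}\ne0$ and $\ell(i)-\ell(j)=-1$ whenever $U_{ij}\ne0$.
\end{definition}

For such a matrix, the similarity with
$\operatorname{diag}((s/t)^{\ell(i)/2})$ gives the scaling identity
(\cite{Young}, \cite[Lemma~4.1]{SKD})
\begin{equation}
 \rho(s|\cL|+t|\cU|)=\sqrt{st}\,\mu(A)\qquad(s,t>0). \label{eq:scaling}
\end{equation}

\begin{definition}
For $0<\mu\le1$, let $\cH_\mu$ be the class of $H_+$-matrices of any order
with $\mu(A)<\mu$. Let $\cC_\mu$ be the subclass on which \eqref{eq:scaling}
holds.
\end{definition}

Let $\ell^2$ be the space of real square-summable sequences
$(v_k)_{k\in\mathbb Z}$, with inner product $\langle\cdot,\cdot\rangle$ and
norm $\|\cdot\|$. Put $(Sv)_k=v_{k+1}$, $\Sigma=S+I$, and $\Delta=S-I$. If $W$
is a bounded, self-adjoint, positive definite operator commuting with $S$, let
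$\|v\|_W^2=\langle v,Wv\rangle$. Since $S$ preserves this norm, $\Sigma v$ and
$\Delta v$ are orthogonal with respect to it. Hence
\begin{equation}
 4\|bSv-cv\|_W^2=(b-c)^2\|\Sigma v\|_W^2+(b+c)^2\|\Delta v\|_W^2
 \qquad(b,c\in\R). \label{eq:pyth}
\end{equation}
We also use
$\langle Sv,\Delta v\rangle=-\langle v,\Delta v\rangle=\frac12\|\Delta v\|^2$.

Let $\cN$ be the set of $1$-Lipschitz functions $\psi:\R\to\R$ with
$\psi(0)=0$. They act on sequences termwise. The next inequalities are
classical, and we include the short proof.

\begin{lemma}[cf.\ \cite{WB,ZF}]\label{lem:zf}
Let $\psi\in\cN$, $v\in\ell^2$, and $v^\pm=\frac12(v\pm\psi(v))$. Then, for
all $j\in\mathbb Z$,
\[
 \langle v^-,v^+\rangle\ge0,\qquad
 \langle v^-,S^jv^+\rangle\le\langle v^-,v^+\rangle,\qquad
 |\langle\psi(v),\Delta v\rangle|\le\tfrac12\|\Delta v\|^2 .
\]
\end{lemma}

\begin{proof}
The functions $\psi^\pm(t)=\frac12(t\pm\psi(t))$ are nondecreasing and lie in
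$\cN$, which gives the first inequality. Let $F(t)=\int_0^t\psi^-\,d\psi^+$
and $\Psi(t)=\int_0^t\psi(s)\,ds$. Both are at most $t^2$ in modulus, and
\[
 \psi^-(s)\bigl(\psi^+(t)-\psi^+(s)\bigr)\le F(t)-F(s),\qquad
 |\Psi(t)-\Psi(s)-\psi(s)(t-s)|\le\tfrac12(t-s)^2 .
\]
Take $(s,t)=(v_k,v_{k+j})$ in the first relation and $(s,t)=(v_k,v_{k+1})$ in
the second, and sum over $k$. The terms with $F$ and $\Psi$ cancel.
\end{proof}

\section{Relaxed Shifted Matrix-Splitting Modulus-Based Iteration Method}
\label{sec3}

\begin{method}[\cite{SKD}]\label{meth}
Let $A=M-N$, let $\Omega_1,\Omega_2\in\R^{n\times n}$, let $\gamma>0$, and let
$\Omega$ be a positive diagonal matrix (written $\gamma\Omega_4$ in
\cite{SKD}). Put
\[
 B=M+\Omega_1-\Omega_2+\Omega,\qquad C=N+\Omega_1-\Omega_2,\qquad G=\Omega-A,
\]
and assume that $B$ is nonsingular. Given $x^{(0)}\in\R^n$, compute
\begin{equation}
 Bx^{(k+1)}=Cx^{(k)}+G|x^{(k)}|-\gamma q,\qquad
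 z^{(k)}=\gamma^{-1}\bigl(|x^{(k)}|+x^{(k)}\bigr). \label{eq:iter}
\end{equation}
\end{method}

By \cite{Bai}, a solution $(z^*,w^*)$ of \eqref{eq:lcp} gives the fixed point
$x^*=\frac\gamma2(z^*-\Omega^{-1}w^*)$ of \eqref{eq:iter}, and every fixed
point gives a solution $z^*=\gamma^{-1}(|x^*|+x^*)$. The error
$e^{(k)}=x^{(k)}-x^*$ satisfies
\begin{equation}
 Be^{(k+1)}=Ce^{(k)}+G\psi(e^{(k)}), \label{eq:error}
\end{equation}
where $\psi(e)=(\psi_j(e_j))_j$ and $\psi_j(t)=|x_j^*+t|-|x_j^*|$. The
functions $\psi_j$ lie in $\cN$ and do not depend on $k$. We say that the
method \emph{converges for $A$} if $z^{(k)}\to z^*$ for all $q$ and $x^{(0)}$.

The method is of \emph{AOR type with parameters $(a,y)$} if
\begin{equation}
 M+\Omega_1-\Omega_2=aD-yL. \label{eq:ay}
\end{equation}
The MAOR method has $M=\alpha^{-1}(D-\beta L)$ and no shifts, so that
$(a,y)=(1/\alpha,\beta/\alpha)$. The RSMAOR method analyzed in \cite{SKD} has
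the same $M$, together with $D=dI$, $\Omega_1=\phi_1I$, $\Omega_2=\phi_2L$,
and $\Omega=D$. For it,
\begin{equation}
 a=\frac1\alpha+\frac{\phi_1}{d},\qquad y=\frac\beta\alpha+\phi_2 .
 \label{eq:dict}
\end{equation}
Its case $\alpha=\beta=1$ is called RSMGS. When $\Omega=D$ and \eqref{eq:ay}
holds, the method is defined for $a\ne-1$, and \eqref{eq:error} becomes
\begin{equation}
 (a+1)e^{(k+1)}-(a-1)e^{(k)}
 =\cL\bigl(ye^{(k+1)}+(1-y)e^{(k)}+\psi(e^{(k)})\bigr)
 +\cU\bigl(e^{(k)}+\psi(e^{(k)})\bigr). \label{eq:aorerror}
\end{equation}

\section{Convergence Analysis}\label{sec4}

We begin with $P$-matrices and general splittings. We then sharpen the result
for AOR-type splittings, prove that the resulting domains are exact, and
translate them into intervals for the shifts. The first lemma is a small-gain
principle.

\begin{lemma}\label{lem:gain}
Let $\psi_j\in\cN$ and $\Phi_{ij}v=b_{ij}Sv-c_{ij}v-\eta_{ij}\psi_j(v)$ for
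$1\le i,j\le n$, where $b_{jj}>|c_{jj}|+|\eta_{jj}|$. Suppose that there are a
norm $\|\cdot\|_*$ on $\ell^2$ equivalent to $\|\cdot\|$ and a matrix $K\ge0$
with $\rho(K)<1$ such that
\[
 \|\Phi_{ij}v\|_*\le K_{ij}\|\Phi_{jj}v\|_*\qquad(v\in\ell^2,\ i\ne j).
\]
Then every sequence $(e^{(k)})_{k\ge0}$ in $\R^n$ with
\[
 \sum_j\bigl(b_{ij}e_j^{(k+1)}-c_{ij}e_j^{(k)}-\eta_{ij}\psi_j(e_j^{(k)})\bigr)=0
 \qquad(1\le i\le n,\ k\ge0)
\]
tends to zero R-linearly.
\end{lemma}

\begin{proof}
Suppose that $v_k=0$ for $k<0$ and that $f=\Phi_{jj}v\in\ell^2$. From
$b_{jj}|v_{k+1}|\le(|c_{jj}|+|\eta_{jj}|)|v_k|+|f_k|$ we obtain
\begin{equation}
 v\in\ell^2,\qquad (b_{jj}-|c_{jj}|-|\eta_{jj}|)\,\|v\|\le\|f\|.
 \label{eq:stable}
\end{equation}
Let $e_j$ be the sequence $(e_j^{(k)})$, extended by zero to $k<0$. For
$T\ge0$, define a seminorm on the sequences that vanish for $k<-1$ by
\[
 [f]_T=\inf\{\|\tilde f\|_*:\ \tilde f\in\ell^2,\ \tilde f_k=f_k
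 \text{ for all }k\le T\}.
\]
Let $\tilde f\in\ell^2$ agree with $\Phi_{jj}e_j$ for $k\le T$. Solve
$\Phi_{jj}v=\tilde f$ recursively, with $v_k=0$ for $k<0$. Then $v\in\ell^2$
by \eqref{eq:stable}, and $v$ agrees with $e_j$ for $k\le T+1$. So
$\Phi_{ij}v$ agrees with $\Phi_{ij}e_j$ for $k\le T$, and
$[\Phi_{ij}e_j]_T\le K_{ij}\|\tilde f\|_*$ for $i\ne j$. Taking the infimum
gives $[\Phi_{ij}e_j]_T\le K_{ij}[\Phi_{jj}e_j]_T$.

The sequence $\sum_j\Phi_{ij}e_j$ vanishes except at $k=-1$, where it equals
$\sum_jb_{ij}e_j^{(0)}$. Hence the vector $u$ with entries
$u_i=[\Phi_{ii}e_i]_T$ satisfies $u\le Ku+c_1\|e^{(0)}\|_2\mathbf 1$, where
$c_1$ is independent of $T$ and of the solution. Since $(I-K)^{-1}\ge0$,
\[
 u\le c_1\|e^{(0)}\|_2\,(I-K)^{-1}\mathbf 1 .
\]
By equivalence of the norms, $(\sum_{k\le T}f_k^2)^{1/2}$ is at most a fixed
multiple of $[f]_T$. Letting $T\to\infty$ and using \eqref{eq:stable}, we get
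$\sum_{k\ge0}\|e^{(k)}\|_2^2\le c_2\|e^{(0)}\|_2^2$ with a constant $c_2>1$.
The same bound holds from any starting index. Thus the tails
$E_k=\sum_{l\ge k}\|e^{(l)}\|_2^2$ satisfy $E_k\le c_2(E_k-E_{k+1})$, that is,
$E_{k+1}\le(1-1/c_2)E_k$.
\end{proof}

\begin{lemma}\label{lem:twosided}
Let $\psi\in\cN$, $v\in\ell^2$, and $\Phi v=bSv-cv-\eta\psi(v)$.
\begin{enumerate}
\item If $\kappa_1=|b-c|+|\eta|$ and $\kappa_2=|b|+|c|+|\eta|$, then
 $4\|\Phi v\|^2\le\kappa_1^2\|\Sigma v\|^2+\kappa_2^2\|\Delta v\|^2$.
\item If $b>|c|+|\eta|$, then for arbitrary $0\le\kappa_1\le\kappa_2$,
\[
 \kappa_1^2\|\Sigma v\|^2+\kappa_2^2\|\Delta v\|^2\le4\theta^2\|\Phi v\|^2,
 \qquad
 \theta=\max\Bigl\{\frac{\kappa_1}{b-c-|\eta|},\frac{\kappa_2}{b+c-|\eta|}\Bigr\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $t=\operatorname{sign}(b)\min\{|b|,|c|\}$ if $bc>0$, and $t=0$
otherwise. Then $|b-t|+|c-t|=|b-c|$ and $\kappa_2=\kappa_1+2|t|$. Write
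$\Phi v=t\Delta v+f$ with $f=(b-t)Sv-(c-t)v-\eta\psi(v)$. We have
$\|f\|\le\kappa_1\|v\|$, and Lemma~\ref{lem:zf} gives
$|\langle f,\Delta v\rangle|\le\frac12\kappa_1\|\Delta v\|^2$. Since
$4\|v\|^2=\|\Sigma v\|^2+\|\Delta v\|^2$,
\[
 4\|\Phi v\|^2\le4\kappa_1^2\|v\|^2+4(\kappa_1|t|+t^2)\|\Delta v\|^2
 =\kappa_1^2\|\Sigma v\|^2+\kappa_2^2\|\Delta v\|^2 .
\]

(2) Now put $f=|\eta|Sv-\eta\psi(v)$, so that
\[
 2\Phi v=(b-c-|\eta|)\Sigma v+(b+c-|\eta|)\Delta v+2f .
\]
We have $\langle f,Sv\rangle\ge0$ because $\|\psi(v)\|\le\|v\|$, and
$\langle f,\Delta v\rangle\ge0$ by Lemma~\ref{lem:zf}. Therefore
$\langle f,u\rangle\ge0$ for
$u=\kappa_1\Sigma v+\kappa_2\Delta v=2\kappa_1Sv+(\kappa_2-\kappa_1)\Delta v$.
It follows that
\[
 2\theta\langle\Phi v,u\rangle
 \ge\kappa_1^2\|\Sigma v\|^2+\kappa_2^2\|\Delta v\|^2=\|u\|^2,
\]
and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{theorem}\label{thm:general}
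Let $A$ be a $P$-matrix and let $B,C,G$ be as in Method~\ref{meth}. Let
$R\in\R^{n\times n}$ be such that $RB=(b_{ij})$, $RC=(c_{ij})$, and
$RG=(\eta_{ij})$ satisfy $b_{jj}>|c_{jj}|+|\eta_{jj}|$ for all $j$. Define
$K_{jj}=0$ and
\begin{equation}
 K_{ij}=\max\left\{
 \frac{|b_{ij}-c_{ij}|+|\eta_{ij}|}{b_{jj}-c_{jj}-|\eta_{jj}|},\
 \frac{|b_{ij}|+|c_{ij}|+|\eta_{ij}|}{b_{jj}+c_{jj}-|\eta_{jj}|}\right\}
 \qquad(i\ne j). \label{eq:K}
\end{equation}
If $\rho(K)<1$, then $z^{(k)}\to z^*$ R-linearly for all $q$ and $x^{(0)}$.
\end{theorem}

\begin{proof}
Multiply \eqref{eq:error} by $R$. Part (1) of Lemma~\ref{lem:twosided} for
$\Phi_{ij}$, followed by part (2) for $\Phi_{jj}$, gives
$\|\Phi_{ij}v\|\le K_{ij}\|\Phi_{jj}v\|$. By Lemma~\ref{lem:gain},
$e^{(k)}\to0$ R-linearly. Finally, $|z^{(k)}-z^*|\le2\gamma^{-1}|e^{(k)}|$.
\end{proof}

\begin{remark}
Let $\langle X\rangle$ denote the matrix with diagonal entries $|x_{jj}|$ and
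off-diagonal entries $-|x_{ij}|$. Suppose that all $b_{jj}>0$ and that
$\langle RB\rangle-|RC|-|RG|$ is an $M$-matrix. Then the matrix $K^0$ with
zero diagonal and
\[
 K^0_{ij}=\frac{|b_{ij}|+|c_{ij}|+|\eta_{ij}|}{b_{jj}-|c_{jj}|-|\eta_{jj}|}
 \qquad(i\neq j)
\]
has $\rho(K^0)<1$. It pairs the larger numerator in \eqref{eq:K} with the
smaller denominator, so $K\le K^0$. The choice $R=B^{-1}$ therefore recovers
the condition $\rho(|B^{-1}C|+|B^{-1}G|)<1$ of \cite[Theorem~4.1]{SKD}. The
choice $R=\operatorname{diag}(\operatorname{sign}B_{jj})$ recovers
\cite[Theorem~4.4]{SKD}, whose hypothesis implies the former condition.
\end{remark}

\begin{remark}
The inclusion is strict. Take $\Omega=I$, $a=y=3$ in \eqref{eq:ay}, and
\[
 A=\begin{pmatrix}1&-t\\-t&1\end{pmatrix},\quad 0<t<1,
 \qquad\text{so that}\qquad
 T=|B^{-1}C|+|B^{-1}G|=\frac18\begin{pmatrix}4&4t\\3t&4+3t^2\end{pmatrix}.
\]
Since $\det(I-T)=(2-3t^2)/8$, we have $\rho(T)\ge1$ for $t^2\ge2/3$. For
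$R=I$, however, $K=L+U$ and $\rho(K)=t<1$.
\end{remark}

For AOR-type splittings with $0<y<1$, the usual norm of $\ell^2$ does not give
the exact result. The next lemma supplies a norm that does. Define
\[
 W=\sum_{j\in\mathbb Z}w_jS^j,\qquad w_0=3,\qquad w_j=-4^{1-|j|}\quad(j\ne0).
\]
The operator $W$ is self-adjoint and $\sum_{j\ne0}|w_j|=8/3<3$. Hence
$\|\cdot\|_W$ is a norm equivalent to $\|\cdot\|$.

\begin{lemma}\label{lem:W}
Let $p,r\ge0$ with $p+r\le1$. For all $\psi\in\cN$ and $v\in\ell^2$,
\[
 4\|pSv+rv+\psi(v)\|_W^2
 \le(1+p+r)^2\|\Sigma v\|_W^2+(1+|p-r|)^2\|\Delta v\|_W^2 .
\]
\end{lemma}

\begin{proof}
Let $s=\min\{p,r\}$, $t=1+\max\{p,r\}$, $Q=sS+tI$, and $P_\pm=pS+(r\pm1)I$. By
\eqref{eq:pyth}, the right-hand side equals $4\|Qv\|_W^2$, and
$\|P_\pm u\|_W\le\|Qu\|_W$ for all $u\in\ell^2$. With $v^\pm$ as in
Lemma~\ref{lem:zf}, we have $v=v^++v^-$ and $pSv+rv+\psi(v)=P_+v^++P_-v^-$.
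Expanding the squares gives
\[
 \|Qv\|_W^2-\|P_+v^++P_-v^-\|_W^2\ge2\langle v^-,WZv^+\rangle,\qquad
 Z=Q^*Q-P_-^*P_+ .
\]
Using $S^*=S^{-1}$, $st=s+pr$, and $s^2+t^2=p^2+r^2+2t-1$, we find
\[
 Z=2tI+(p+s)S-(p-s)S^{-1}.
\]
Thus $WZ=\sum_j\sigma_jS^j$ with $\sigma_j=2tw_j+(p+s)w_{j-1}-(p-s)w_{j+1}$.

We claim that $\sigma_j\le0$ for $j\ne0$. Note that $2t\ge2+2p\ge4p+2s$,
because $p+s\le1$. For $j=1$,
\[
 \sigma_1=-2t+3(p+s)+\tfrac14(p-s)\le-2t+4p+2s\le0 .
\]
For $j\notin\{0,1\}$ we have $w_j<0$, $w_{j-1}<0$, and $-w_{j+1}\le4|w_j|$, so
$\sigma_j\le|w_j|(-2t+4p)\le0$. This proves the claim. Moreover,
$\sum_j\sigma_j=\frac13(2t+2s)>0$. Lemma~\ref{lem:zf} now yields
\[
 \langle v^-,WZv^+\rangle=\sum_j\sigma_j\langle v^-,S^jv^+\rangle
 \ge\Bigl(\sum_j\sigma_j\Bigr)\langle v^-,v^+\rangle\ge0. \qedhere
\]
\end{proof}

Let $a>0$ and $\lambda>\lambda_0:=|a-1|/(a+1)$. Put
$\delta_\pm=(a+1)\lambda\pm(a-1)>0$ and
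\begin{equation}
 g(\lambda)=\max\Bigl\{\frac{1+|1-y+\lambda y|}{\delta_-},
 \frac{1+|1-y-\lambda y|}{\delta_+}\Bigr\},\qquad
 h(\lambda)=\frac{2}{\min\{\delta_-,\delta_+\}} . \label{eq:gh}
\end{equation}
In particular,
\begin{equation}
 a\,g(1)=\max\{a,y,1-y\},\qquad a\,h(1)=\max\{a,1\}. \label{eq:gh1}
\end{equation}
With $\chi(\zeta)=(a+1)\zeta-(a-1)$, these functions can be written as
\begin{equation}
 g(\lambda)=\max_{\epsilon=\pm1}\ \max_{\zeta=\pm\lambda}
 \Bigl|\frac{y\zeta+1-y+\epsilon}{\chi(\zeta)}\Bigr|,\qquad
 h(\lambda)=\max_{\zeta=\pm\lambda}\Bigl|\frac2{\chi(\zeta)}\Bigr| .
 \label{eq:transfer}
\end{equation}
On the circle $|\zeta|=\lambda$, each squared modulus in \eqref{eq:transfer}
is a quotient of affine functions of $\re\zeta$. The maxima over $\pm\lambda$
are therefore maxima over the circle. By the maximum principle on
$\{|\zeta|\ge\lambda\}\cup\{\infty\}$, the positive function $g$ is
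nonincreasing. The function $h$ decreases strictly from $+\infty$ to $0$.

\begin{theorem}\label{thm:aor}
Let $A$ be an $H_+$-matrix, and let the method be of AOR type with $a>0$ and
$y\in\R$.
\begin{enumerate}
\item If $\Omega\ge D$ and
 $\rho\bigl(\max\{a,1,y,1-y\}|\cL|+\max\{a,1\}|\cU|\bigr)<a$, then the method
 converges R-linearly for $A$.
\item If $\Omega=D$, the same conclusion holds under the condition
\begin{equation}
 \rho\bigl(\max\{a,y,1-y\}|\cL|+\max\{a,1\}|\cU|\bigr)<a. \label{eq:aor}
\end{equation}
\item If $\Omega=D$, $\lambda_0<\lambda\le1$, and
 $\rho(g(\lambda)|\cL|+h(\lambda)|\cU|)<1$, then
 $\lambda^{-k}(z^{(k)}-z^*)\to0$ for all $q$ and $x^{(0)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Use Theorem~\ref{thm:general} with $R=D^{-1}$, and let
$\omega_j=\Omega_{jj}/D_{jj}\ge1$. The triple $(b_{ij},c_{ij},\eta_{ij})$
equals
\[
 (a+\omega_j,\,a-1,\,\omega_j-1)\ \ (i=j),\qquad
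 \cL_{ij}(-y,\,1-y,\,1)\ \ (i>j),\qquad \cU_{ij}(0,1,1)\ \ (i<j).
\]
The two denominators in \eqref{eq:K} are $2$ and $2a$, and
$|y|+|1-y|+1=2\max\{1,y,1-y\}$. Thus $aK$ is the matrix in the hypothesis.

For (2) and (3), fix $\lambda\in(\lambda_0,1]$ and arbitrary $\psi_j\in\cN$,
and consider the operators
\[
 \Phi_{ij}v=\begin{cases}
 (a+1)\lambda Sv-(a-1)v,& i=j,\\
 -\cL_{ij}\bigl(\lambda ySv+(1-y)v+\psi_j(v)\bigr),& i>j,\\
 -\cU_{ij}\bigl(v+\psi_j(v)\bigr),& i<j.
 \end{cases}
\]
Let $\|\cdot\|_*=\|\cdot\|_W$ if $0\le y\le1$, and $\|\cdot\|_*=\|\cdot\|$
otherwise. For both $t=y$ and $t=0$,
\[
 4\|\lambda tSv+(1-t)v+\psi_j(v)\|_*^2
 \le(1+|1-t+\lambda t|)^2\|\Sigma v\|_*^2+(1+|1-t-\lambda t|)^2\|\Delta v\|_*^2 .
\]
For $0\le y\le1$ this is Lemma~\ref{lem:W}. Otherwise it is
Lemma~\ref{lem:twosided}(1), because then
$|\lambda t|+|1-t|=|1-t-\lambda t|$. By \eqref{eq:pyth},
$4\|\Phi_{jj}v\|_*^2=\delta_-^2\|\Sigma v\|_*^2+\delta_+^2\|\Delta v\|_*^2$.
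Hence $\|\Phi_{ij}v\|_*\le K_{ij}\|\Phi_{jj}v\|_*$ for $i\ne j$, where
$K=g(\lambda)|\cL|+h(\lambda)|\cU|$.

For $\lambda=1$, Lemma~\ref{lem:gain} applies to \eqref{eq:aorerror}, and
\eqref{eq:gh1} gives (2).

Under the hypothesis of (3), the monotonicity of $g$ and $h$ implies
\eqref{eq:aor}, so $e^{(k)}\to0$. From some index on, we may therefore replace
$\psi_j(t)$ in \eqref{eq:aorerror} by $\operatorname{sign}(x_j^*)\,t$ if
$x_j^*\ne0$, and by $|t|$ if $x_j^*=0$. These functions lie in $\cN$ and are
positively homogeneous. From that index on, $\lambda^{-k}e^{(k)}$ thus
satisfies the recursion associated with the operators $\Phi_{ij}$, and it
tends to zero by Lemma~\ref{lem:gain}.
\end{proof}

\begin{remark}
In the notation \eqref{eq:dict}, the hypothesis of \cite[Theorem~4.2]{SKD}
reads
\[
 \rho\bigl(\max\{a,1\}\max\{1,y,1-y\}|\cL|+\max\{a,1\}|\cU|\bigr)<a .
\]
The coefficient of $|\cL|$ in \eqref{eq:aor} is never larger. It is strictly
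smaller if $a>1$ and $y\notin[0,1]$, and also if $a<1$ and $0<y<1$.
\end{remark}

We turn to necessity. One of the maxima in \eqref{eq:transfer} may be attained
at $\lambda$ and the other at $-\lambda$, and then no single oscillation
realizes both. The following construction passes one oscillation along a chain
of entries of $L$ and another along a chain of entries of $U$. At the two
junctions, the kink of the modulus converts one frequency into the other.

\begin{lemma}\label{lem:orbit}
Let $a>0$, $y\in\R$, $\lambda_0<\lambda\le1$, and $0<\mu\le1$. If
$\mu\max\{g(\lambda),h(\lambda)\}>1$, then there are $A\in\cH_\mu$ with $D=I$
and vectors $q$, $x^{(0)}$ such that the AOR-type method with $\Omega=I$
satisfies
\[
 \limsup_{k\to\infty}\lambda^{-k}\|z^{(k)}-z^*\|_2>0 .
\]
If $\mu^2g(\lambda)h(\lambda)>1$, then $A$ can be taken consistently ordered.
If $\lambda=1$, then in both cases $A$ can also be taken to be an $M$-matrix,
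with $z^{(k)}$ periodic and nonconstant.
\end{lemma}

\begin{proof}
\emph{Step 1: frequencies.} For odd $m\ge3$, the numbers
$\exp(2\pi\mathrm i/m)$ and $-\exp(\pi\mathrm i/m)$ are primitive $m$th roots
of unity, and they tend to $1$ and $-1$ as $m\to\infty$. By
\eqref{eq:transfer}, we can fix an odd $m\ge3$, primitive $m$th roots
$\zeta_1,\zeta_2$, and $\epsilon=\pm1$ such that
\[
 \tau_1=\frac{y\lambda\zeta_1+1-y+\epsilon}{\chi(\lambda\zeta_1)},\qquad
 \tau_2=\frac2{\chi(\lambda\zeta_2)}
\]
are nonzero and the assumed strict inequality holds with $|\tau_1|,|\tau_2|$
in place of $g(\lambda),h(\lambda)$. For $c\in\mathbb C$ and $\zeta^m=1$, let
$V_k(c,\zeta)\in\R^m$ have the entries $\lambda^k\re(c\zeta^{k+j})$, indexed
by $j$ modulo $m$. Then $V_{k+1}(c,\zeta)=V_k(\lambda\zeta c,\zeta)$.

\emph{Step 2: conversion.} Let $\zeta,\xi$ be primitive $m$th roots of unity.
We claim that there are a number $c=c(\zeta,\xi)$ with $|c|=1$ and a constant
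$\Gamma$ with the following property. For each $c'\in\mathbb C$, some
$X\in\R^{m\times m}$ with $\|X\|_\infty\le\Gamma|c'|$ satisfies
\begin{equation}
 X\bigl(V_k(c,\zeta)+|V_k(c,\zeta)|\bigr)=V_k(c',\xi)\qquad(k\ge0).
 \label{eq:convert}
\end{equation}
Put $c=\exp(\mathrm i\varphi)$, $v_j=\re(c\zeta^j)+|\re(c\zeta^j)|$, and
$\hat v=\sum_{j=0}^{m-1}v_j\xi^{-j}$. Since $m$ is odd and $\zeta$ is
primitive, $v_0$ is the only term of this sum that is not differentiable in
$\varphi$ at $\pi/2$. So $\hat v$ is not identically zero, and we fix
$\varphi$ with $\hat v\ne0$. Then $X_{ij}=\re(c'\xi^{i-j}/\hat v)$ satisfies
$\sum_jX_{ij}v_{k+j}=\re(c'\xi^{k+i})$, which is \eqref{eq:convert}, and we
may take $\Gamma=m/|\hat v|$. Since $\hat v\ne0$ and $\xi\ne1$, the sequence
$(v_j)$ is not constant.

\emph{Step 3: the matrix.} Let $n_1\ge1$, $n_2\ge2$, and $\nu=n_1+n_2$. We use
$\nu$ blocks of $m$ unknowns each, labelled by $t$ modulo $\nu$ and listed in
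the order
\[
 0,\,1,\,\dots,\,n_1-1,\ \ \nu-1,\,\nu-2,\,\dots,\,n_1 .
\]
Let $A=I-J$, where the only nonzero blocks of $J$ are matrices $X_t$, chosen
below, in the positions $(t+1,t)$. In this ordering, $X_0,\dots,X_{n_1-1}$
belong to $L$, and $X_{n_1},\dots,X_{\nu-1}$ belong to $U$. If $n_1=n_2$, then
giving block $t$ the level $\min\{t,\nu-t\}$ shows that $A$ is consistently
ordered.

Define numbers $c_0,\dots,c_{\nu-1}$ of modulus one by
$c_{n_1}=c(\zeta_1,\zeta_2)$, $c_{\nu-1}=c(\zeta_2,\zeta_1)$, and the
relations in the first column below. Define $X_t$ and the blocks $x_t^*$ of
$x^*$ by the other two columns:
\[
 \begin{array}{llll}
 c_{t+1}=c_t\tau_1/|\tau_1|,\quad&X_t=|\tau_1|^{-1}I,\quad&
 x_t^*=\epsilon\mathbf 1\quad&(0\le t<n_1),\\[2pt]
 c_{t+1}=c_t\tau_2/|\tau_2|,&X_t=|\tau_2|^{-1}I,&
 x_t^*=\mathbf 1&(n_1<t<\nu-1).
 \end{array}
\]
On the two remaining blocks put $x_{n_1}^*=x_{\nu-1}^*=0$. Take $X_{n_1}$ from
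Step~2 with $(\zeta,\xi,c')=(\zeta_1,\zeta_2,\chi(\lambda\zeta_2)c_{n_1+1})$,
and $X_{\nu-1}$ with $(\zeta,\xi,c')=(\zeta_2,\zeta_1,\chi(\lambda\zeta_1)c_0)$.
Choose $q$ so that $x^*$ is a fixed point of \eqref{eq:iter}.

\emph{Step 4: the orbit.} Let $e_t^{(k)}=V_k(c_t,\zeta_1)$ for
$0\le t\le n_1$, and $e_t^{(k)}=V_k(c_t,\zeta_2)$ for $n_1<t<\nu$. All entries
are at most one in modulus. Hence block $t$ of $\psi(e^{(k)})$ equals
$\pm e_t^{(k)}$ if $x_t^*=\pm\mathbf 1$, and $|e_t^{(k)}|$ if $x_t^*=0$. For
$0\le t<n_1$ and for $n_1<t<\nu-1$, respectively, block row $t+1$ of
\eqref{eq:aorerror} follows from
\[
 \chi(\lambda\zeta_1)c_{t+1}=|\tau_1|^{-1}(y\lambda\zeta_1+1-y+\epsilon)c_t,
 \qquad \chi(\lambda\zeta_2)c_{t+1}=2|\tau_2|^{-1}c_t .
\]
For $t=n_1$ and $t=\nu-1$ it is \eqref{eq:convert}. So $x^{(k)}=x^*+e^{(k)}$
is an orbit of the method. On block $n_1$, the entries of $z^{(k)}-z^*$ are
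$\gamma^{-1}\lambda^kv_{k+j}$, which gives the asserted lower bound.

\emph{Step 5: the value of $\mu(A)$.} The matrix $|J|^\nu$ is block diagonal,
and each diagonal block is a product of all the $|X_t|$. Therefore
\[
 \mu(A)^\nu\le\prod_t\|X_t\|_\infty\le\Gamma'\,|\tau_1|^{-n_1}|\tau_2|^{-n_2},
\]
with $\Gamma'$ independent of $n_1$ and $n_2$. If $\mu|\tau_1|>1$, take $n_2=2$
and $n_1$ large. If $\mu|\tau_2|>1$, take $n_1=1$ and $n_2$ large. If
$\mu^2|\tau_1\tau_2|>1$, take $n_1=n_2$ large. In each case $\mu(A)<\mu$.

\emph{Step 6: $M$-matrices.} Let $\lambda=1$. For $t\in\{n_1,\nu-1\}$, replace
$X_t$ by $X_t+\|X_t\|_\infty\mathbf 1\mathbf 1^T\ge0$. These blocks lie in
$U$, which enters \eqref{eq:iter} only through $U(x^{(k)}+|x^{(k)}|)$. For
these two values of $t$, the number
$\mathbf 1^T(x_t^{(k)}+|x_t^{(k)}|)=\sum_jv_j$ does not depend on $k$. The
change is therefore cancelled by a change of $q$, and the same periodic
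sequence $x^{(k)}$ remains an orbit. The sequence $z^{(k)}$ is nonconstant by
Step~2. Step~5 remains valid with $(m+1)^2\Gamma'$ in place of $\Gamma'$.
\end{proof}

\begin{theorem}\label{thm:exact}
Let $0<\mu\le1$, and consider the AOR-type method with $\Omega=D$, $a\ne-1$,
and $y\in\R$.
\begin{enumerate}
\item The method converges for every $A\in\cH_\mu$ if and only if
\begin{equation}
 a\ge\mu\max\{1,y,1-y\}. \label{eq:domH}
\end{equation}
In that case it also converges for every $A\in\cH_\mu$ and every diagonal
$\Omega\ge D$.
\item The method converges for every $A\in\cC_\mu$ if and only if
\begin{equation}
 a>0\quad\text{and}\quad \mu^2\max\{a,y,1-y\}\max\{a,1\}\le a^2 .
 \label{eq:domC}
\end{equation}
\end{enumerate}
The conditions remain necessary if $A$ is restricted to $M$-matrices in (1),
and to consistently ordered $M$-matrices in (2).
\end{theorem}

\begin{proof}
Under \eqref{eq:domH} we have $\max\{a,1,y,1-y\}\le a/\mu$. The spectral
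radius in Theorem~\ref{thm:aor}(1) is then at most $a\mu(A)/\mu<a$. Under
\eqref{eq:domC}, the identity \eqref{eq:scaling} gives the same bound for the
spectral radius in \eqref{eq:aor}. This proves sufficiency.

If $a\le0$, take $n=1$, $A=1$, $q=0$, and $x^{(0)}=1$. Then
$x^{(k)}=((a-1)/(a+1))^k$, so $z^{(2k)}\ge2/\gamma$, while $z^*=0$. Now let
$a>0$. By \eqref{eq:gh1}, failure of \eqref{eq:domH} gives
$\mu\max\{g(1),h(1)\}>1$, and failure of \eqref{eq:domC} gives
$\mu^2g(1)h(1)>1$. Lemma~\ref{lem:orbit} with $\lambda=1$ then provides a
nonconvergent orbit for a matrix of the required kind.
\end{proof}

\begin{remark}
For the MAOR method, \eqref{eq:domH} is the parallelogram
\[
 0<\alpha\le\frac1\mu,\qquad \alpha-\frac1\mu\le\beta\le\frac1\mu .
\]
As $\alpha\to0$, the $\beta$-interval given by \eqref{eq:old} shrinks to a
point, while the exact interval tends to $[-1/\mu,1/\mu]$. Taking $\mu=1$
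shows that MAOR with $\Omega=D$ converges for every $H_+$-matrix if and only
if $0<\alpha\le1$ and $\alpha-1\le\beta\le1$.
\end{remark}

We now express \eqref{eq:domC} in terms of the shifts, under the hypotheses of
\cite[Theorem~4.3]{SKD}.

\begin{corollary}\label{cor:intervals}
Let $0<\kappa<d$, $\alpha>0$, and $\beta\in\R$. Put $t=d/\alpha+\phi_1$,
assume $t\ne-d$, and let $c=t\min\{t,d\}/\kappa^2$. If
\begin{equation}
 \phi_1>\frac{\kappa^2}{d}-\frac d\alpha
 \qquad\text{and}\qquad
 1-c-\frac\beta\alpha<\phi_2<c-\frac\beta\alpha , \label{eq:intervals}
\end{equation}
then RSMAOR converges for every $A$ that satisfies $D=dI$,
$\rho(|L|+|U|)=\kappa$, and \eqref{eq:scaling}. If one of the three
inequalities in \eqref{eq:intervals} is strictly reversed, then RSMAOR fails
to converge for some consistently ordered $M$-matrix with $D=dI$ and
$\rho(|L|+|U|)=\kappa$.
\end{corollary}

\begin{proof}
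Let $\mu=\kappa/d$. By \eqref{eq:dict}, $a=t/d$ and $c=a\min\{a,1\}/\mu^2$.
For $a>0$, the difference $c-a$ has the sign of $a-\mu^2$. So
\eqref{eq:intervals} says that $a>0$ and $\max\{a,y,1-y\}<c$, which is
\eqref{eq:aor} by \eqref{eq:scaling}.

If an inequality is strictly reversed, then \eqref{eq:domC} fails. The proof
of Theorem~\ref{thm:exact} gives a counterexample with $D=I$ and
$\mu(A)<\mu$. Multiplying $A$ and $q$ by $d$ leaves the iterates unchanged. A
direct sum with
$\bigl(\begin{smallmatrix}d&-\kappa\\-\kappa&d\end{smallmatrix}\bigr)$ then
makes $\rho(|L|+|U|)$ equal to $\kappa$.
\end{proof}

\begin{remark}
Theorem~4.3 of \cite{SKD} requires $t>\kappa$ and has
$\min\{t,d\}^2/\kappa^2$ in place of $c$. Its intervals are therefore best
possible for $\kappa<t\le d$. For $t>d$ the constant improves by the unbounded
factor $t/d$. In addition, admissible values of $\phi_2$ exist in the whole
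range $\max\{\kappa^2/d,\kappa/\sqrt2\}<t\le\kappa$, which is not covered
there.
\end{remark}

\section{Selection of Optimal Parameters}\label{sec5}

In this section $\Omega=D$ and $0<\mu<1$. The \emph{worst-case convergence
factor} of the AOR-type method is
\[
 \mathcal R_\mu(a,y)=\sup_{A\in\cC_\mu,\;q,\;x^{(0)}}\
 \limsup_{k\to\infty}\|z^{(k)}-z^*\|_2^{1/k}.
\]
For $a>0$, the continuous function $gh$ decreases strictly from $+\infty$ to
$0$ on $(\lambda_0,\infty)$. Hence there is a unique $\Lambda=\Lambda(a,y)$ in
this interval with
\begin{equation}
 \mu^2g(\Lambda)h(\Lambda)=1. \label{eq:Lambda}
\end{equation}
By \eqref{eq:gh}, it is a root of a quadratic equation. By \eqref{eq:gh1},
$\Lambda\le1$ exactly on the convergence domain \eqref{eq:domC}.

\begin{theorem}\label{thm:rate}
On the domain \eqref{eq:domC} we have $\mathcal R_\mu(a,y)=\Lambda(a,y)$, and
outside it $\mathcal R_\mu(a,y)\ge1$. The unique minimizer of $\mathcal R_\mu$
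is $a=y=1$, which for RSMAOR means
\[
 \phi_1=d\Bigl(1-\frac1\alpha\Bigr),\qquad \phi_2=1-\frac\beta\alpha .
\]
The minimum value is $\lambda_*=\frac\mu4\bigl(\mu+\sqrt{\mu^2+8}\bigr)$. The
same statements hold if the supremum is restricted to consistently ordered
matrices.
\end{theorem}

\begin{proof}
Outside \eqref{eq:domC}, Theorem~\ref{thm:exact} gives $\mathcal R_\mu\ge1$.
Let $\Lambda\le1$. For $A\in\cC_\mu$ we have
$\rho(g(\Lambda)|\cL|+h(\Lambda)|\cU|)=\mu(A)/\mu<1$, so
$\mathcal R_\mu\le\Lambda$ by Theorem~\ref{thm:aor}(3). For
$\lambda_0<\lambda<\Lambda$ we have $\mu^2g(\lambda)h(\lambda)>1$, so
$\mathcal R_\mu\ge\lambda$ by Lemma~\ref{lem:orbit}. Thus
$\mathcal R_\mu=\Lambda$. All these lower bounds come from consistently
ordered matrices.

For $a=y=1$, equation \eqref{eq:Lambda} reads $\mu^2(1+\Lambda)=2\Lambda^2$,
whose positive root is $\lambda_*<1$. It remains to show that
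$\Lambda>\lambda_*$ for every other pair with $a>0$. This is clear if
$\lambda_0\ge\lambda_*$, so let $\lambda=\lambda_*>\lambda_0$. By
\eqref{eq:gh},
\begin{equation}
 g(\lambda)\delta_-\ge2-(1-\lambda)y,\qquad
 g(\lambda)\delta_+\ge(1+\lambda)y . \label{eq:two}
\end{equation}
Multiply these inequalities by $1+\lambda$ and $1-\lambda$, respectively, and
add them. Since $(1+\lambda)\delta_-+(1-\lambda)\delta_+=4\lambda$, we obtain
$g(\lambda)\ge(1+\lambda)/(2\lambda)$. Next,
\[
 \min\{\delta_-,\delta_+\}=2\lambda+(a-1)\lambda-|a-1|\le2\lambda,
\]
so $h(\lambda)\ge1/\lambda$, with equality only for $a=1$. Consequently
$\mu^2g(\lambda)h(\lambda)\ge\mu^2(1+\lambda)/(2\lambda^2)=1$. Equality forces
$a=1$, $g(\lambda)=(1+\lambda)/(2\lambda)$, and equality in \eqref{eq:two},
and hence $y=1$. For every other pair the inequality is strict, so
$\Lambda>\lambda_*$.
\end{proof}

\begin{remark}
The modulus-based Gauss--Seidel method, $a=y=1$, was singled out as the best
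MAOR method in \cite{CHK} by comparing upper estimates.
Theorem~\ref{thm:rate} shows that it is optimal on $\cC_\mu$ for the true
convergence factor. This settles the minimax form of the parameter question in
\cite{SKD}: no shift chosen from $d$ and $\rho(|L|+|U|)$ alone can guarantee a
better factor than RSMGS with $\phi_1=\phi_2=0$. The gains observed in
\cite{SKD} concern individual problems, and they are consistent with this
statement.
\end{remark}

\begin{example}
Let $d=8$ and $\kappa=4$. These are the limiting values, as the grid is
refined, for the first test matrix of \cite{SKD} with diagonal entry $8$.
Table~\ref{tab} compares the intervals for RSMGS. For $\mu=1/2$ the optimal
worst-case factor is $\lambda_*=(1+\sqrt{33})/16\approx0.42$. The pair
$(\phi_1,\phi_2)=(-1,1.75)$, found by grid search in \cite{SKD}, corresponds
to $(a,y)=(7/8,11/4)$. For this pair \eqref{eq:Lambda} becomes
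$(15\Lambda-1)^2=88(1+\Lambda)$, so its worst-case factor on $\cC_{1/2}$ is
$\Lambda\approx0.94$.
\end{example}

\begin{table}[ht]
\centering
\caption{Admissible intervals of $\phi_2$ for RSMGS with $d=8$ and $\kappa=4$}
\label{tab}
\begin{tabular}{rcc}
\toprule
$\phi_1$ & \cite[Theorem~4.3]{SKD} & Corollary~\ref{cor:intervals}\\
\midrule
$-5$ & none & $(-9/16,\,-7/16)$\\
$-4$ & none & $(-1,\,0)$\\
$-1$ & $(-49/16,\,33/16)$ & $(-49/16,\,33/16)$\\
$8$  & $(-4,\,3)$ & $(-8,\,7)$\\
$24$ & $(-4,\,3)$ & $(-16,\,15)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions and Future Work}\label{sec6}

A convergence criterion that strictly contains the general conditions of
\cite{SKD} has been proved for the relaxed shifted modulus-based iteration.
For AOR-type splittings with $\Omega=D$, necessary and sufficient conditions
on the parameters have been obtained for the classes $\cH_\mu$ and $\cC_\mu$.
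On $\cC_\mu$, the worst-case convergence factor and its unique minimizer have
been determined.

Exactness here refers to classes of matrices of arbitrary order, and the
method may converge on a larger set for a particular matrix. The extremal
matrices of Lemma~\ref{lem:orbit} are nonsymmetric, so the exact domain for
symmetric matrices is not determined by our results. The same is true of the
exact domain for a fixed $\Omega\ne D$. Both are natural subjects for further
study.

\begin{thebibliography}{99}

\bibitem{CPS} Cottle, R.W., Pang, J.-S., Stone, R.E.: The Linear
Complementarity Problem. SIAM, Philadelphia (2009)

\bibitem{vB} van Bokhoven, W.M.G.: Piecewise-linear modelling and analysis.
PhD thesis, Technische Hogeschool Eindhoven (1981)

\bibitem{Bai} Bai, Z.-Z.: Modulus-based matrix splitting iteration methods for
linear complementarity problems. Numer. Linear Algebra Appl. \textbf{17},
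917--933 (2010)

\bibitem{HLT} Hadjidimos, A., Lapidakis, M., Tzoumas, M.: On iterative
solution for linear complementarity problem with an $H_+$-matrix. SIAM J.
Matrix Anal. Appl. \textbf{33}, 97--110 (2012)

\bibitem{ZR} Zhang, L.-L., Ren, Z.-R.: Improved convergence theorems of
modulus-based matrix splitting iteration methods for linear complementarity
problems. Appl. Math. Lett. \textbf{26}, 638--642 (2013)

\bibitem{Li} Li, W.: A general modulus-based matrix splitting method for
linear complementarity problems of $H$-matrices. Appl. Math. Lett.
\textbf{26}, 1159--1164 (2013)

\bibitem{Review} Kumar, B., Sengar, A.K.S., Deepmala: Projection-based and
modulus-based equivalent reformulations of the linear complementarity problem
and corresponding iterative methods: a review. arXiv:2611.23948 (2026)

\bibitem{BZ} Bai, Z.-Z., Zhang, L.-L.: Modulus-based synchronous
multisplitting iteration methods for linear complementarity problems. Numer.
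Linear Algebra Appl. \textbf{20}, 425--439 (2013)

\bibitem{CK} Cvetkovi\'c, L., Kosti\'c, V.: A note on the convergence of the
MSMAOR method for linear complementarity problems. Numer. Linear Algebra Appl.
\textbf{21}, 534--539 (2014)

\bibitem{CHK} Cvetkovi\'c, L., Hadjidimos, A., Kosti\'c, V.: On the choice of
parameters in MAOR type splitting methods for the linear complementarity
problem. Numer. Algorithms \textbf{67}, 793--806 (2014)

\bibitem{SKD} Sengar, A.K.S., Kumar, B., Deepmala: Solving large-scale sparse
linear complementarity problems using a relaxed shifted matrix-splitting
modulus-based iteration method. arXiv:2609.11949 (2026)

\bibitem{Vid} Vidyasagar, M.: Input-Output Analysis of Large-Scale
Interconnected Systems. Springer, Berlin (1981)

\bibitem{ZF} Zames, G., Falb, P.L.: Stability conditions for systems with
monotone and slope-restricted nonlinearities. SIAM J. Control \textbf{6},
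89--108 (1968)

\bibitem{WB} Willems, J.C., Brockett, R.W.: Some new rearrangement
inequalities having application in stability analysis. IEEE Trans. Automat.
Control \textbf{13}, 539--549 (1968)

\bibitem{LRP} Lessard, L., Recht, B., Packard, A.: Analysis and design of
optimization algorithms via integral quadratic constraints. SIAM J. Optim.
\textbf{26}, 57--95 (2016)

\bibitem{NV} Neumaier, A., Varga, R.S.: Exact convergence and divergence
domains for the symmetric successive overrelaxation iterative (SSOR) method
applied to $H$-matrices. Linear Algebra Appl. \textbf{58}, 261--272 (1984)

\bibitem{BP} Berman, A., Plemmons, R.J.: Nonnegative Matrices in the
Mathematical Sciences. SIAM, Philadelphia (1994)

\bibitem{Young} Young, D.M.: Iterative Solution of Large Linear Systems.
Academic Press, New York (1971)

\end{thebibliography}

\end{document}
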